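# Implicit Bias of Gradient Descent on Zero-Padded Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With circular convolutions, depth biases gradient descent toward predictors with few frequencies, and zero padding was expected to behave similarly. We show that with one-sided (causal) zero padding, depth instead favors predictors that read only one end of the input. For linear networks, the limit of gradient descent approaches a single explicit classifier as the depth $L$ grows, uniformly over all initializations that fit the data. This classifier is supported on the shortest boundary window that separates the data. For wide ReLU networks on $N$ Gaussian inputs of length $D$ with arbitrary labels, every maximum margin solution essentially depends on only $O((1+D/L)\log(ND))$ coordinates. We also find the exact regularizer of the linear network at every depth. It is a quotient quasi-norm of the Hardy space $H^{2/L}$.

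## 1 Introduction

An over-parameterized network can fit its training set in many ways, so what it learns depends on which solution the optimizer selects. For linear classification, gradient descent selects the Euclidean maximum margin separator [22]. For homogeneous networks it selects a stationary point of a maximum margin problem over the weights [10, 14, 19]. What this means for the learned function depends on the architecture.

Gunasekar, Lee, Soudry and Srebro [10] answered this question for full width linear networks with circular convolutions. At depth $L$ the bias is the $\ell_{2/L}$ penalty on the Fourier coefficients, so deeper networks prefer fewer frequencies. Later work treats smaller kernels, multiple channels and ReLU activations [6, 13, 25, 27], still with circular convolutions. Networks in use are normally padded with zeros. The authors of [10] expected similar conclusions in that case, up to edge effects, and a related frequency bias in nonlinear networks.

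We show that in deep networks the edge effects determine the solution. Replacing the wrapped entries in the convolution of [10] by zeros gives the causal convolution used in sequence models [9, 21]. For this architecture we prove the following.

- **Linear networks.** As $L\to\infty$, every stationary point of the margin problem tends to the same classifier, and hence so does every limit of gradient descent. This classifier uses the shortest separating window at one end of the input and is computable by linear programming (Theorem 1).
- **ReLU networks.** The sensitivity of a maximum margin network to a coordinate decays exponentially with the distance from that end, on a length scale of about $1+D/L$ (Theorem 2). Logarithmic depth is enough for the network to ignore half of its input, even when that half determines the label (Corollary 3).
- **The regularizer.** The Fourier penalty of [10] is replaced by an extremal problem in $H^{2/L}$ (Theorem 6). With two-sided zero padding the expected behavior fails in another way: the strength of the bias is bounded independently of depth (Proposition 8).

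Zero padding is known empirically to let networks encode position and to create blind spots [1, 11, 16]. Path counting explains uneven sensitivity in convolutional networks with fixed or random weights [18] and in causal attention [2, 26]. These works do not identify the solution that training selects. For linear convolutional networks without padding, [17] studies the function space through polynomial multiplication, and [7] proves convergence of gradient flow. The implicit bias of state space models is studied in [15]. We know of no earlier characterization of the implicit bias of deep zero-padded convolutional networks.

**Notation.** Vectors in $\mathbb R^D$ are indexed by $0,\dots,D-1$, with standard basis $e_j$, and $D\ge2$. We identify $v$ with the polynomial $v(z)=\sum_j v[j]z^j$. For $v\ne0$, $\operatorname{ord}v$ and $\deg v$ are the smallest and largest indices of nonzero entries. The symbol $\equiv$ means equality modulo $z^D$. Unmarked norms are Euclidean or Frobenius norms.

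## 2 Multi-layer Zero-Padded Networks

**Convolutional network.** Layer $l$ has $C_l$ channels, with $C_0=C_L=1$. Its weights are matrices $W_l[k]\in\mathbb R^{C_{l-1}\times C_l}$ for $0\le k<D$. Starting from $h_0=x$, the network computes

$$
h_l[d]=\sigma\Big(\sum_{k=0}^{D-1-d}h_{l-1}[d+k]\,W_l[k]\Big)\quad(l<L),\qquad f_W(x)=\sum_{d=0}^{D-1}h_{L-1}[d]\,W_L[d]. \tag{1}
$$

Here $\sigma$ is the identity or the ReLU. Filters have full width unless stated otherwise. *Kernel size $K$* means that $W_l[k]=0$ for $k\ge K$ and $l<L$.

*Remark.* If the input is read in the order $x[D-1],\dots,x[0]$, then (1) is a causal convolution. The last coordinates are therefore the earliest tokens of a sequence. We omit the factor $1/\sqrt D$ used in [10], which only rescales the output.

**Linear convolutional network.** When $\sigma$ is the identity, $f_W(x)=\langle\beta,x\rangle$, where $\beta=\mathcal P(W)$ is given by

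$$
\beta(z)\equiv W_1(z)W_2(z)\cdots W_L(z). \tag{2}
$$

The circular network reduces the same product modulo $z^D-1$. Both realize every linear predictor.

**Separable classification.** Given $(x_n,y_n)_{n=1}^N$ with $y_n=\pm1$, write $a_n=y_nx_n$ and $\mathcal L(W)=\sum_n e^{-y_nf_W(x_n)}$. The margin problem is

$$
\min_W\ \sum_l\|W_l\|^2\quad\text{s.t.}\quad y_nf_W(x_n)\ge1\ \text{ for all }n. \tag{3}
$$

Its global minimizers are the *maximum margin networks*. Rescaling the layers by positive factors with product one preserves $f_W$. By the AM–GM inequality, maximum margin networks therefore also minimize $\kappa(W)=\prod_l\|W_l\|$ over the feasible set.

For a linear network, a feasible $W$ is a *stationary point* of (3) if there are $\lambda_n\ge0$, vanishing unless $\langle a_n,\beta\rangle=1$, such that

$$
W=\nabla_W\langle g,\mathcal P(W)\rangle,\qquad g=\sum_n\lambda_na_n. \tag{4}
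$$

**The shortest window classifier.** A dataset is in *general position* if every square submatrix of the matrix with rows $x_n$ is nonsingular. This holds for almost all datasets. For linearly separable data, let $m$ be the least integer such that the last $m$ coordinates suffice for strict separation. Put $s=D-m$ and

$$
\beta^{\rm win}=\arg\min\big\{|\beta[s]|:\ \beta[0]=\dots=\beta[s-1]=0,\ \ \langle a_n,\beta\rangle\ge1\text{ for all }n\big\}. \tag{5}
$$

In general position, $m\le N$ and (5) is a linear program with a unique solution (Lemma 9).

## 3 Main Results

**Assumption.** In Theorem 1, training means either gradient flow on $\mathcal L$ that reaches $\mathcal L<1$ at some time, or gradient descent under the hypotheses of [10, Theorem 4]. Both settings are recalled in Theorem 12.

The first condition always holds, for example, for a sufficiently deep single channel network started from identity filters with a fixed gain $\alpha>1$ and a zero output layer (Lemma 10).

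**Theorem 1 (Linear networks).** *Fix a linearly separable dataset in general position. There is a constant $C$, depending only on the dataset, with the following property. For every depth $L$, all numbers of channels and every initialization satisfying the Assumption, the predictor converges in direction to a unit vector $\bar\beta^\infty$ with*

$$
\Big\|\bar\beta^\infty-\frac{\beta^{\rm win}}{\|\beta^{\rm win}\|}\Big\|\le C\,L^{-1/(2D-2)}.
$$

The polynomial $\beta^{\rm win}(z)$ has at most $m-1$ nonzero roots. Hence for large $L$ the learned predictor has at least $D-N+1$ nonzero Fourier coefficients. In the circular case with $L\ge3$, strict concavity in the magnitudes forces every local minimizer of the $\ell_{2/L}$ penalty to have at most $2N$. The circular problem also has many stationary points, whereas here the dependence on initialization vanishes with depth.

The rate in Theorem 1 is useful only when $L$ is exponential in $D$. For maximum margin networks, localization appears at much smaller depth and extends to ReLU activations.

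Let $\operatorname{Lip}_j(f)$ be the Lipschitz constant of $f$ in the coordinate $x[j]$, taken over all of $\mathbb R^D$. Set $x_n[D]=0$ and $p_{n,d}=(x_n[d],x_n[d+1])$ for $0\le d<D$. Let $\Delta$ be the smallest of the numbers

$$
|x_n[d]|\quad(0\le d<D),\qquad |\det(p_{n,D-2},\,p_{n',d})|\quad\big((n',d)\ne(n,D-2)\big).
$$

Almost all datasets have $\Delta>0$.

**Theorem 2 (ReLU networks).** *Let $D\ge4$, $L\ge6$, $C_1\ge4(N+1)$ and $C_2\ge N+1$. Suppose that all $|x_n[d]|\le1$ and that $\Delta>0$. For arbitrary labels, (3) is feasible, and every maximum margin ReLU network $f$ satisfies*

$$
\operatorname{Lip}_j(f)\le B\Big(1+\frac{L-1}{D}\Big)^{-(D-3-j)/2}\quad(0\le j\le D-3),\qquad B=\frac{360\,(N+1)^{3/2}D^{9/2}}{\Delta^3}.
$$

*If $L\ge2D$, the same holds for every kernel size $K\ge2$, with $B$ replaced by $e^{D^2/L}B$.*

Thus erasing all but the last $3+2\big(1+\frac D{L-1}\big)\log(BD/\epsilon)$ coordinates of any input $x$ changes the output of the full width network by at most $\epsilon\|x\|_\infty$. The training margin, for comparison, is one. Since $B$ does not depend on $L$, at most three coordinates survive as $L\to\infty$.

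The proof uses only an upper bound on $\kappa(W)$. So it also covers feasible networks whose $\kappa$ is within a factor $t$ of optimal, with $tB$ in place of $B$. It covers any global minimizer of $\mathcal L$ plus weight decay as well, with $t=\log(N/\mathcal L(W))$. To see this, compare with a maximum margin network scaled to margin $t$.

Linear networks cannot memorize labels from a few coordinates, and their window is longer by a factor of about $N$.

**Theorem 2a (Linear networks of finite depth).** *Let $N\le D$ and $L\ge N+2$. Perturb arbitrary inputs by independent $\mathcal N(0,\tau^2I)$ noise. With probability at least $1-\delta$, for all labels, every maximum margin linear network satisfies*

$$
|\beta[j]|\le\frac{(D+L)^{CN}}{\delta\tau}\Big(1+\frac{L-1}{D}\Big)^{-(D-1-j)/2}\qquad(0\le j<D),
$$

*where $C$ is an absolute constant.*

These bounds hold wherever the informative coordinates lie, so they limit what margin maximization can learn.

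**Corollary 3.** *Let $D\ge12$, $x\sim\mathcal N(0,I_D)$ and $y=\operatorname{sign}\langle\beta^*,x\rangle$, where $\beta^*\ne0$ is supported on the indices $j<D/2$. Take the full width architecture of Theorem 2. With probability at least $1-\delta$ over $N$ independent examples, every maximum margin network satisfies*

$$
\mathbb E[yf(x)]\le\epsilon\quad\text{and}\quad\mathbb E\,e^{-yf(x)}\ge1-\epsilon,\qquad\epsilon=(ND/\delta)^C\,2^{-\min(L,D)/8},
$$

*where $C$ is an absolute constant.*

The zero function has test loss one. To improve on it by a constant, $ND$ must be exponential in $\min(L,D)$, although the target is a noiseless halfspace.

## 4 Stationary Points in the Parameter Space

Theorem 1 rests on two symmetries of (2). Shifting one layer shifts the predictor, and this also holds for circular networks. Substituting $z\mapsto e^tz$ in every layer makes the same substitution in the predictor. This second symmetry preserves the relation $z^D=0$ but not $z^D=1$, so it is specific to zero padding. We differentiate along both, as is done for the rescaling symmetry in the study of balanced layers [5].

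**Lemma 4 (Shift and dilation identities).** *Let $W$ satisfy (4), and put $c_j=\sum_i\beta[i]\,g[i+j]$. For every layer $l$ and every $j\ge0$,*

$$
c_j=\sum_k\langle W_l[k],W_l[k+j]\rangle,\qquad\qquad\sum_{l'=1}^L\sum_k k\,\|W_{l'}[k]\|^2=\sum_i i\,\beta[i]\,g[i]. \tag{6}
$$

*Consequently, for $j\ge1$,*

$$
c_j^2\le\frac DL\,c_0\,\|\beta\|\|g\|\le\frac DL\,\|\beta\|^2\|g\|^2. \tag{7}
$$

The first identity says that all layers have the same autocorrelation. The second bounds the total delay of all layers together. In a deep network some layer is therefore close to a single tap, and the common autocorrelation is small at every positive lag.

In the limit, the normalized $c_j$ vanish for all $j\ge1$. This is possible only if $\deg g\le\operatorname{ord}\beta$. Then $\beta$ separates the data on a window, while $g$ certifies that no shorter window does.

**Theorem 5 (All stationary points).** *Fix a linearly separable dataset in general position. For every depth and all numbers of channels, every stationary point of (3) for the linear network satisfies*

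$$
\Big\|\frac{\beta}{\|\beta\|}-\frac{\beta^{\rm win}}{\|\beta^{\rm win}\|}\Big\|\le C\,L^{-1/(2D-2)},
$$

*where $C$ depends only on the dataset.*

Theorem 5 includes saddle points, so applying it to gradient descent requires no information about which stationary point is reached.

## 5 The Induced Bias in Predictor Space

For a linear network let $\mathcal R_L(\beta)=\min\{\sum_l\|W_l\|^2:\mathcal P(W)=\beta\}$. In our normalization, [10, Lemma 7] says that the circular regularizer is $L$ times the average of $|\beta(z)|^{2/L}$ over the $D$-th roots of unity.

Let $H^p_{\mathbb R}$ be the space of analytic functions $F$ on the unit disc with real Taylor coefficients and $\sup_{r<1}\int|F(re^{i\theta})|^p\,d\theta<\infty$.

**Theorem 6 (The regularizer).** *For every depth $L$ and all numbers of channels,*

$$
\mathcal R_L(\beta)=L\,\min\Big\{\int_0^{2\pi}|F(e^{i\theta})|^{2/L}\,\frac{d\theta}{2\pi}\ :\ F\in H^{2/L}_{\mathbb R},\ F\equiv\beta\Big\}.
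$$

This is a Carathéodory–Fejér extremal problem; see [3, 8] for problems of this type. The exponent $2/L$ is the same as in the circular case, but the predictor may now be continued freely beyond index $D-1$.

That freedom removes the frequency count. In the circular case, the regularizer divided by $L$ tends to the fraction of nonzero frequencies. Here $\mathcal R_L(\beta)/L\to1$ for every $\beta\ne0$. For the upper bound, write $\beta\equiv\pm z^ke^{G(z)}$ with $k=\operatorname{ord}\beta$ and $G$ a real polynomial. For the lower bound, subharmonicity of $|F/z^k|^{2/L}$ gives $\mathcal R_L(\beta)\ge L|\beta[k]|^{2/L}$.

The preference for position comes from the number of paths between coordinate $j$ and the output, which is $\nu_j=\binom{j+L-1}{j}$.

**Lemma 7 (Path counting).** *Every linear or ReLU network (1) satisfies $\sum_j\operatorname{Lip}_j(f_W)^2/\nu_j\le\kappa(W)^2$.*

For single channel linear networks this is a known inequality for products of $H^2$ functions [4]. To prove Theorem 2, we show that the largest weights $\nu_j$ can be exploited for arbitrary labels, with a loss that does not grow with $L$. Three layers encode the label at the boundary, and the remaining layers amplify it. Computing in a few layers and transporting the result through the others is an idea from [12, 23]. The difficulty here is that the usual way of carrying a sign, in two ReLU channels, costs a factor $2^{L/2}$. We carry it in the *position* of a signal within one nonnegative channel.

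Finally, consider two-sided padding. Each filter then has taps $-D<k<D$, so each convolutional layer is an arbitrary Toeplitz matrix.

**Proposition 8 (Two-sided padding).** *Let $\kappa_L(\beta)$ be the least $\kappa(W)$ among single channel linear networks with two-sided padding that realize $\beta$. There is a number $\mu$, depending only on $D$, such that for all $L\ge4$,*

$$
\|\beta\|\le\mu^{L-1}\kappa_L(\beta)\le\sqrt2\,D^{3/2}\|\beta\|.
$$

In a circular network, the costs of a unit impulse and a unit constant vector differ by a factor $D^{(L-1)/2}$. With two-sided padding, no two unit vectors differ by more than $\sqrt2D^{3/2}$ at any depth.

## 6 Discussion

Circular and zero-padded linear networks realize the same functions, but depth acts on them differently. It produces frequency sparsity under circular padding, localization at a boundary under causal padding, and a preference of bounded strength under two-sided padding. For causal ReLU networks, localization is strong enough at logarithmic depth that margin maximization prefers memorizing the first few tokens to using a linear signal elsewhere in the sequence.

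The results have limits. Theorem 1 describes gradient descent, but its rate is slow. Theorems 2 and 2a apply at moderate depth, but they concern exact or approximate margin maximizers, which gradient descent need not reach [24]. We do not know whether gradient descent localizes at these smaller depths. Corollary 3 concerns the test loss and does not control the sign of exponentially small outputs. We have not treated biases, residual connections, inputs with several channels, or small centered kernels.

# Appendix

Appendix A treats stationary points and deduces Theorem 1. Appendix B proves the statements of Section 5. Appendix C uses Lemma 7 to prove the finite depth results. Appendix D states the results quoted from the literature.

## A Linear Networks: Proofs of Theorems 1 and 5

**Proof of Lemma 4.** By (4), every direction $V$ in parameter space satisfies $\langle W,V\rangle=\langle g,d\mathcal P(W)[V]\rangle$.

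First take $V_l\equiv z^jW_l$ and all other blocks zero. By (2), $d\mathcal P[V]\equiv z^j\beta$, which gives the first identity. In particular $\|W_l\|^2=c_0=\langle g,\beta\rangle$ for every $l$.

Next take $V_l(z)=zW_l'(z)$ for all $l$. The operator $z\frac d{dz}$ obeys the product rule and maps multiples of $z^D$ to multiples of $z^D$. Hence $d\mathcal P[V]\equiv z\beta'$, which gives the second identity.

The right side of the second identity is at most $D\|\beta\|\|g\|$. So some layer has $\sum_{k\ge1}\|W_l[k]\|^2\le D\|\beta\|\|g\|/L$. For this layer and $j\ge1$, Cauchy–Schwarz in the first identity gives

$$
c_j^2\le\|W_l\|^2\sum_{k\ge1}\|W_l[k]\|^2\le\frac DL\,c_0\|\beta\|\|g\|.
$$

Finally, $c_0\le\|\beta\|\|g\|$. ∎

We use two consequences of general position. For $1\le t\le D$:

- **(G1)** If $\lambda\ne0$ and $\sum_n\lambda_na_n$ vanishes on the last $t-1$ coordinates, then $\lambda$ has at least $t$ nonzero entries.
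- **(G2)** A vector supported on the last $t$ coordinates is determined linearly by its inner products with any $t$ of the $a_n$.

**Lemma 9.** *For separable data in general position, $m\le N$, and (5) is a linear program with a unique solution.*

*Proof.* If $N\le D$, the last $N$ columns of the data matrix are invertible, so they separate any labels. Otherwise $m\le D<N$.

By minimality of $m$, every feasible point of (5) has $\beta[s]\ne0$. The feasible set is convex, so the sign of $\beta[s]$ is constant on it. Thus (5) is a feasible linear program that is bounded below.

An optimal dual solution $\lambda\ge0$ has $\sum_n\lambda_na_n$ equal to $\pm e_s$ on the last $m$ coordinates. By (G1) it has at least $m$ positive entries. Every primal solution makes these constraints tight, so it is unique by (G2). ∎

**Proof of Theorem 5.** Suppose the bound fails. The distance in question is at most 2. Hence there is a sequence of stationary points, with $L\to\infty$, along which the distance divided by $L^{-1/(2D-2)}$ tends to infinity.

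*Step 1: passing to a limit.* A feasible $W$ is nonzero, so $g\ne0$ by (4). Put

$$
b_L=\frac{\beta}{\|\beta\|},\qquad g_L=\frac g{\|g\|},\qquad\lambda_L=\frac\lambda{\|g\|},\qquad\gamma_L=\min_n\langle a_n,b_L\rangle .
$$

The multipliers are bounded, since $\sum_n\lambda_{L,n}\le\langle g_L,\beta^{\rm win}\rangle\le\|\beta^{\rm win}\|$. Pass to a subsequence along which the four quantities converge to $b,\bar g,\bar\lambda,\gamma$.

Then $b$ and $\bar g=\sum_n\bar\lambda_na_n$ are unit vectors, and $\gamma=\min_n\langle a_n,b\rangle\ge0$. Let $J$ be the support of $\bar\lambda$. For $n\in J$, complementary slackness gives $\langle a_n,b_L\rangle=\gamma_L$ for large $L$, and so $\langle a_n,b\rangle=\gamma$.

*Step 2: the supports are ordered.* By (7), $\sum_ib[i]\bar g[i+j]=0$ for all $j\ge1$. Put $k=\operatorname{ord}b$. If $\deg\bar g>k$, take $j=\deg\bar g-k$. The sum then has exactly one nonzero term, $b[k]\,\bar g[\deg\bar g]$, a contradiction. Hence $\deg\bar g\le k$.

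*Step 3: identifying the limit.* By (G1), $|J|\ge D-k$. If $\gamma=0$, then (G2) would give $b=0$. So $\gamma>0$, the last $D-k$ coordinates separate the data, and $k\le s$.

If $k<s$, then $\bar g$ and $\beta^{\rm win}$ have disjoint supports. This contradicts $\langle\bar g,\beta^{\rm win}\rangle\ge\sum_n\bar\lambda_n>0$. Hence $k=s$.

Every feasible point $\beta$ of (5) now satisfies

$$
\bar g[s]\,\beta[s]=\langle\bar g,\beta\rangle\ge\sum_n\bar\lambda_n>0,
$$

with equality in the middle for $\beta=b/\gamma$. Therefore $b=\gamma\beta^{\rm win}$ and $\langle\bar g,b\rangle>0$.

*Step 4: the rate.* Let $\tilde g_L(z)=z^{D-1}g_L(1/z)$. In the untruncated product $\tilde g_Lb_L$, the coefficient of $z^{D-1-j}$ is $\sum_ib_L[i]g_L[i+j]$. All its coefficients have modulus at most one. By (7), for $|z|\le1$,

$$
\tilde g_L(z)\,b_L(z)=\langle g_L,b_L\rangle z^{D-1}+O(|z|^D)+O(L^{-1/2}).
$$

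By Hurwitz's theorem, $b_L$ has $s$ roots $\xi_1,\dots,\xi_s$ that tend to zero. Since $\langle g_L,b_L\rangle$ has a positive limit, substituting them gives $|\xi_i|=O(L^{-1/(2D-2)})$.

The quotient of $b_L$ by the monic polynomial $\prod_i(z-\xi_i)$ has bounded coefficients. Hence $b_L[j]=O(L^{-1/(2D-2)})$ for every $j<s$.

For large $L$, the vector $b_L-\gamma_L\beta^{\rm win}$ is orthogonal to $a_n$ for all $n\in J$, and $|J|\ge m$. By (G2), its last $m$ coordinates are a fixed linear function of its first $s$ coordinates. So the whole vector is $O(L^{-1/(2D-2)})$. Since $b_L$ is a unit vector, the same bound holds for $b_L-\beta^{\rm win}/\|\beta^{\rm win}\|$. This contradicts the choice of the sequence. ∎

**Proof of Theorem 1.** By Theorem 12, the weights converge in direction to a positive multiple of a stationary point $W$ of (3). The map $\mathcal P$ is homogeneous and $\mathcal P(W)\ne0$. So the predictors converge in direction to $\mathcal P(W)$, and Theorem 5 applies. ∎

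**Lemma 10.** *Let $\gamma_2=\max_{\|v\|=1}\min_n\langle a_n,v\rangle>0$. Start a single channel linear network at $W_l=\alpha e_0$ for $l<L$ and $W_L=0$, with $\alpha>0$. If $\alpha^L\ge8\sqrt{LDN}/\gamma_2$, then gradient flow reaches $\mathcal L<1$.*

*Proof.* Put $T=4/(\gamma_2^2\alpha^{2L-2})$. The initial loss is $N$ and $\dot{\mathcal L}=-\|\dot W\|^2$, so $\|W(t)-W(0)\|\le\sqrt{tN}$. For $t\le T$ this gives

$$
\sum_{l<L}\|W_l/\alpha-e_0\|_1\le\sqrt{LDTN}/\alpha\le1/4 .
$$

Hence $\alpha^{1-L}W_1\cdots W_{L-1}$ is within $e^{1/4}-1<1/2$ of $e_0$ in $\ell_1$. The linear map $W_L\mapsto\beta$ therefore has least singular value at least $\alpha^{L-1}/2$. Also $\|\nabla_\beta\mathcal L\|\ge\gamma_2\mathcal L$. Thus $\frac d{dt}(1/\mathcal L)\ge1/T$ on $[0,T]$, and $1/\mathcal L\ge1+1/N$ at time $T$. ∎

## B Computing the Induced Bias: Proofs for Section 5

**Proof of Theorem 6.** Let $W$ attain $\mathcal R_L(\beta)$, and let $F=W_1(z)\cdots W_L(z)$ be the untruncated product. Then $F\equiv\beta$. On the unit circle,

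$$
|F|^{2/L}\le\prod_l\|W_l(z)\|^{2/L}\le\frac1L\sum_l\|W_l(z)\|^2 .
$$

By Parseval's identity, $L\int|F|^{2/L}\frac{d\theta}{2\pi}\le\mathcal R_L(\beta)$.

Conversely, let $F\in H^{2/L}_{\mathbb R}$ with $F\equiv\beta\ne0$. Factor $F=B_0F_0$ by Theorem 13. The zeros of $F$ are symmetric under conjugation, so both factors have real coefficients. After changing both signs if necessary, $F_0(0)>0$.

Then $u=F_0^{1/L}$ lies in $H^2_{\mathbb R}$. Both $u$ and $B_0u$ have squared $H^2$ norm $\int|F|^{2/L}\frac{d\theta}{2\pi}$. Use one channel in each layer, with weights given by the first $D$ Taylor coefficients of $B_0u,u,\dots,u$. Their product is $\equiv\beta$, and truncation does not increase norms. Hence $\mathcal R_L(\beta)\le L\int|F|^{2/L}\frac{d\theta}{2\pi}$. ∎

**Proof of Lemma 7.** For two inputs, let $\delta_l[d]$ be the norm of the difference between their activations $h_l[d]$. Since $\sigma$ is 1-Lipschitz, $\delta_l[d]\le\sum_k\|W_l[k]\|\,\delta_{l-1}[d+k]$. Iterating gives

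$$
\operatorname{Lip}_j(f_W)\le\sum_{k_1+\dots+k_L=j}\ \prod_l\|W_l[k_l]\| .
$$

The sum has $\nu_j$ terms. By Cauchy–Schwarz, $\operatorname{Lip}_j(f_W)^2/\nu_j\le\sum_{k_1+\dots+k_L=j}\prod_l\|W_l[k_l]\|^2$. Now sum over $j$. ∎

**Proof of Proposition 8.** Write $T_w$ for the Toeplitz matrix with taps $w$, so that $\beta=T_{w_1}\cdots T_{w_{L-1}}w_L$. Let $\mu=\max_{\|w\|=1}\|T_w\|_{\rm op}$. The lower bound is immediate.

Maximizing $\langle u,T_wv\rangle$ over $w$ first shows that $\mu$ is the largest norm of the cross-correlation of two unit vectors $u,v$. This norm equals $\|uv\|_{L^2}\le\|u\|_{L^4}\|v\|_{L^4}$, with norms taken on the unit circle. So the maximum is attained with $v=u$, and taking absolute values lets us assume $u\ge0$.

The corresponding unit filter $w$ has $\langle u,T_wu\rangle=\mu$, and hence $T_wu=\mu u$. Young's inequality gives $\mu\le\|u\|_1\le\sqrt D$.

Start from $w_L=u$ and apply $T_w$ exactly $L-4$ times. Then apply three more layers:

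1. the all-ones filter, of norm at most $\sqrt{2D}$, which maps $u$ to $\|u\|_1\mathbf 1$;
2. a single corner tap, of norm one, which maps $\mathbf 1$ to $e_0$;
3. the lower triangular Toeplitz matrix with first column $\beta$, whose filter has norm $\|\beta\|$.

This realizes $\mu^{L-4}\|u\|_1\beta$. Therefore $\mu^{L-1}\kappa_L(\beta)\le\sqrt{2D}\,\mu^2\|\beta\|\le\sqrt2D^{3/2}\|\beta\|$. ∎

## C Finite Depth: Proofs of Theorems 2–2a and Corollary 3

For $i+1\le D$,

$$
\frac{\nu_i}{\nu_{i+1}}=\frac{i+1}{i+L}\le\Big(1+\frac{L-1}D\Big)^{-1}.
$$

Suppose that some feasible network has $\kappa\le B'/\sqrt{\nu_t}$. By Lemma 7, every maximum margin network then satisfies

$$
\operatorname{Lip}_j(f)\le B'\sqrt{\nu_j/\nu_t}\le B'\Big(1+\frac{L-1}D\Big)^{-(t-j)/2}\qquad(j\le t). \tag{8}
$$

It remains to construct such networks.

**Lemma 11 (Amplifier).** *Let $r\ge2$, $1\le t<D$ and $a=\sqrt{t/(t+r-1)}$. The filter $w[k]=\sqrt{1-a^2}\,a^k$ is nonnegative and has norm at most one. Its power $\pi\equiv w^r$ satisfies*

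$$
\pi[i]=(1-a^2)^{r/2}\binom{i+r-1}{i}a^i,\qquad\pi[t]^2\ge\frac1{8t}\binom{t+r-1}{t}.
$$

*Proof.* The formula is the expansion of $(1-a^2)^{r/2}(1-az)^{-r}$. The numbers $(1-a^2)^r\binom{i+r-1}{i}a^{2i}$, for $i\ge0$, form a negative binomial distribution. It has mode $t$ and mean $rt/(r-1)\le2t$. By Markov's inequality, the $4t$ values below $4t$ carry at least half of its mass. So the mass at $t$ is at least $1/(8t)$. ∎

### C.1 Proof of Theorem 2

Put $t=D-3$ and $r=L-4$.

*Step 1: reading a sign from a position.* Take $w$ and $\pi$ from Lemma 11. Since

$$
\nu_t\Big/\binom{t+r-1}{t}=\prod_{i=0}^3\Big(1+\frac t{r+i}\Big)\le D^4,
$$

we have $\pi[t]^2\ge\nu_t/(8D^5)$. The ratios $\rho_i=\pi[i-1]/\pi[i]=i/(a(i+r-1))$ satisfy

$$
\frac{\rho_{D-1}}{\rho_{D-2}}-1=\frac{r-1}{(D-2)(D-2+r)}\ge\frac1{D^2},\qquad\rho_{D-1}=a\,\frac{D-1}{D-3}\cdot\frac{D+r-4}{D+r-2}\le3. \tag{9}
$$

Let $Q(z)=\frac12(\rho_{D-2}+\rho_{D-1})-z$, so that $\|Q\|^2\le10$. Then

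$$
G:=(\pi Q)[D-2]=\frac{\pi[t]}2\Big(\frac{\rho_{D-1}}{\rho_{D-2}}-1\Big)\ge\frac{\sqrt{\nu_t}}{6D^{9/2}},\qquad(\pi Q)[D-1]=-\frac G{\rho_{D-1}}. \tag{10}
$$

*Step 2: encoding the label.* Let $v_0=(1,0)$. For each $n$ with $y_n=1$, let $v_n=p_{n,D-2}/\|p_{n,D-2}\|$. For each of these unit vectors define

$$
\phi_n(p)=\sigma\Big(|\langle v_n,p\rangle|-\frac2\Delta|\langle v_n^\perp,p\rangle|\Big),\qquad p\in\mathbb R^2 .
$$

Since $|u|=\sigma(u)+\sigma(-u)$, the first two layers can compute every $\phi_n(x[d],x[d+1])$ at every position $d$. Each $\phi_n$ uses four channels of kernel size two in the first layer, and one channel of kernel size one in the second. Thus

$$
\|W_1\|^2\le4(N+1),\qquad\|W_2\|^2\le10(N+1)/\Delta^2 .
$$

On the training set, $\phi_0(p_{n,d})$ equals $|x_n[D-1]|$ when $d=D-1$. It vanishes at all other positions, because there $|x_n[d+1]|\ge\Delta$.

For $n\ge1$, we have $\phi_n(p_{n,D-2})=\|p_{n,D-2}\|\ge\Delta$. Every other training pair $p$ has $|\langle v_n,p\rangle|\le\sqrt2$ and $|\langle v_n^\perp,p\rangle|\ge\Delta/\sqrt2$, so $\phi_n(p)=0$.

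The third layer forms the single nonnegative channel

$$
h_3=\frac{\rho_{D-1}}\Delta\,\phi_0+\frac2{\Delta^2}\sum_{n:\,y_n=1}\phi_n,\qquad\|W_3\|^2\le9(N+1)/\Delta^4 .
$$

*Step 3: assembling the network.* Layers $4,\dots,L-1$ apply $w$ to this channel. Their inputs and weights are nonnegative, so the ReLU has no effect. The output layer is $Q/G$, and all unused weights are zero. Then $f=\langle\pi Q,h_3\rangle/G$, and (10) gives

$$
f(x_n)=\mathbf 1\{y_n=1\}\,\frac{2\|p_{n,D-2}\|}{\Delta^2}-\frac{|x_n[D-1]|}{\Delta}.
$$

This is at most $-1$ when $y_n=-1$, and at least $1/\Delta\ge1$ when $y_n=1$. So the network is feasible. Multiplying the layer norms gives

$$
\kappa\le\frac{60(N+1)^{3/2}}{\Delta^3G}\le\frac B{\sqrt{\nu_t}},
$$

and (8) proves the full width statement.

*Step 4: small kernels.* Let $L\ge2D$. Use instead the unit filter $w=(1+cz)/\sqrt{1+c^2}$, with $c=\sqrt{t/(r-t)}$. The numbers $\pi[i]^2/\binom ri$ are now binomial probabilities with mean and mode $t$. As in Lemma 11, $\pi[t]^2\ge\binom rt/(8t)$. Moreover,

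$$
\nu_t\Big/\binom rt=\prod_{i=1}^t\Big(1+\frac D{L-D-1+i}\Big)\le e^{2D^2/L}.
$$

Here $\rho_i=i/(c(r-i+1))$, so

$$
\frac{\rho_{D-1}}{\rho_{D-2}}\ge\frac{D-1}{D-2},\qquad\rho_{D-1}=\frac{(D-1)\sqrt{L-D-1}}{\sqrt{D-3}\,(L-D-2)}\le\frac{(D-1)^{3/2}}{(D-2)\sqrt{D-3}}\le3 .
$$

Both inequalities in (9) hold, and the lower bound on $G$ loses at most a factor $e^{D^2/L}$. The resulting network has kernel size two. Lemma 7 applies to every kernel size, so (8) completes the proof. ∎

### C.2 Proof of Theorem 2a

Apply Lemma 11 with $r=L-1$ and $t=D-1$, and put $X=D+L$. Since $\nu_t/\binom{t+r-1}{t}=1+t/r\le D$, we have $\pi[t]^2\ge\nu_t/(8D^2)$.

Use $w$ in every convolutional layer and a polynomial $Q$ of degree less than $N$ as the output layer. The predictor is $b\equiv\pi Q$, and $\kappa\le\|Q\|$. We claim that

$$
\|Q\|\le X^{O(N)}\,\|b\|/\pi[t]. \tag{11}
$$

Expanding $Q$ in powers of $1-az$ shows that

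$$
b[j]=(1-a^2)^{r/2}a^j\binom{j+r-N}{j}\,u(j)
$$

for a polynomial $u$ of degree less than $N$.

For $D-N\le j<D$, the factor multiplying $u(j)$ is at least $X^{-2N}\pi[t]$. Indeed $a^j\ge a^t$, and the binomial coefficient is turned into $\binom{t+r-1}{t}$ by fewer than $2N$ unit increments of $j$ or $r-N$. Each increment multiplies it by at most $X$.

Thus $|u|\le X^{2N}\|b\|/\pi[t]$ at $N$ consecutive integers. Lagrange interpolation extends this bound to all $0\le j<D$, at the cost of a factor $ND^{N-1}$. Hence, for $j<N$,

$$
(1-a^2)^{-r/2}|b[j]|\le X^{O(N)}\|b\|/\pi[t].
$$

Modulo $z^N$ we have $Q=(1-a^2)^{-r/2}(1-az)^r\,b$. The first $N$ coefficients of $(1-az)^r$ have modulus at most $X^N$. This proves (11).

By (11), these predictors form an $N$-dimensional subspace, which does not depend on the data. In an orthonormal basis of it, the projected inputs are the rows of an $N\times N$ matrix $M$. Its entries are independent Gaussians of variance $\tau^2$.

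Conditionally on the other rows, each row lies within $\delta\tau/N$ of their span with probability at most $\delta/N$. These distances are the reciprocals of the column norms of $M^{-1}$. So $\|M^{-1}\|\le N^{3/2}/(\delta\tau)$ with probability at least $1-\delta$.

On this event, every label vector is interpolated by some $b$ in the subspace with $\|b\|\le N^2/(\delta\tau)$. By (11), the corresponding network has $\kappa\le X^{O(N)}/(\delta\tau\sqrt{\nu_t})$. Now apply (8). ∎

### C.3 Proof of Corollary 3

The quantities defining $\Delta$ are absolute values of at most $2N^2D$ Gaussian polynomials. Each has degree at most two and second moment at least one. Apply Theorem 14, a Gaussian tail bound and a union bound. With probability at least $1-\delta$, all these quantities exceed $(\delta/(ND))^{O(1)}$, and all input entries are at most $(ND/\delta)^{O(1)}$ in modulus.

The network is positively homogeneous in $x$. We may therefore rescale the data and apply Theorem 2, which gives its conclusion with $B\le(ND/\delta)^{O(1)}$.

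For $j<D/2$ and $D\ge12$, the exponent $(D-3-j)/2$ is at least $D/8$. Also $1+u\ge2^{\min(u,1)}$ for $u\ge0$. Hence $\sum_{j<D/2}\operatorname{Lip}_j(f)\le\epsilon$.

Let $x'$ be $x$ with the coordinates $j<D/2$ set to zero. The label has mean zero and is independent of $x'$, so

$$
\mathbb E[yf(x)]=\mathbb E\big[y\,(f(x)-f(x'))\big]\le\sum_{j<D/2}\operatorname{Lip}_j(f)\,\mathbb E|x[j]|\le\epsilon .
$$

The loss bound follows from $e^{-u}\ge1-u$. ∎

## D Background Results

**Theorem 12 (Convergence to stationary points).** *Let $\mathcal P$ be a homogeneous polynomial map, and let $\mathcal L$ be the exponential loss of the predictor $\mathcal P(W)$. In each of the following cases, the weights converge in direction to a positive multiple of a stationary point of (3).*

1. *[14, 19] Gradient flow reaches $\mathcal L<1$ at some time.*
2. *[10, Theorem 4] The dataset and the initialization lie outside sets of measure zero, and gradient descent is run with bounded step sizes. The loss tends to zero, the weights converge in direction to a separator with positive margin, and the gradients $\nabla_\beta\mathcal L$ converge in direction.*

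**Theorem 13 (Riesz factorization [8, Theorem 2.5]).** *For $p>0$, every nonzero $F\in H^p$ equals $B_0F_0$, where $B_0$ is the Blaschke product of the zeros of $F$ and $F_0\in H^p$ has no zeros in the disc. Moreover, $|B_0|\le1$ in the disc and $|B_0|=1$ almost everywhere on the circle.*

**Theorem 14 (Carbery–Wright [20]).** *If $q$ is a polynomial of degree at most two in standard Gaussian variables and $\mathbb Eq^2\ge1$, then $\Pr(|q|\le u)\le C\sqrt u$ for all $u>0$, with $C$ an absolute constant.*
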